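\documentclass[aps,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ave}[1]{\left\langle{#1}\right\rangle}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{Phase Transition in Scheduling on Heterogeneous Processors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
$N$ tasks with independent uniform $B$-bit sizes are to be shared among $q$ processors in proportion to their speeds, each task being restricted to its own set of eligible processors. For $B\ge6\log_2N$ we prove that perfect schedules have a sharp threshold $B_c$, and we determine $B_c$ and the quenched entropy to leading order. Speeds, topology and $q$ are arbitrary up to one condition: the freedom to move tasks across each cut of the machine must exceed both unity and the statistical fluctuation of the work by a polylogarithmic factor. The threshold is a max-min of entropies over the partitions of the processors. For up to $N/\mathrm{polylog}\,N$ identical processors it is the value predicted by Bauke, Mertens and Engel. For tasks on the links of a regular network obeying the condition, it is the number of edge-disjoint spanning trees. In general the usual counting estimate gives the wrong threshold, and the number of perfect schedules can drop from exponentially many to zero.
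\end{abstract}

\maketitle

Load balancing on a parallel computer rarely involves interchangeable processors. Some are faster than others, a task can often run only where its data are stored, and the number of processors grows with the amount of work. How well such a machine can be balanced should depend on its architecture. In this letter we determine this dependence for tasks of random size.

A \emph{machine} has $q\ge2$ processors with speeds $s_\alpha>0$, $\sum_\alpha s_\alpha=1$. Task $j\in\{1,\dots,N\}$ has a nonempty set $S_j\subseteq[q]$ of eligible processors and a size $a_j=\lfloor2^Bu_j\rfloor$, where the $u_j$ are independent and uniform in $[0,1)$. The sets $S_j$ are independent of each other and of the sizes. Their laws are arbitrary and may be deterministic. A schedule $x$ selects $x_j\in S_j$ for every $j$. Its makespan is
\begin{equation}
T(x)=\max_\alpha\frac{A_\alpha}{s_\alpha},\qquad A_\alpha=\sum_{j:\,x_j=\alpha}a_j ,
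\end{equation}
and is at least $A=\sum_ja_j$. We call $x$ \emph{perfect} if $|A_\alpha-s_\alpha A|<1$ for all $\alpha$, and write $\Omega$ for the number of perfect schedules. Minimizing $T$ is NP-hard. In the worst case, rounding a fractional schedule may cost one task per processor \cite{lst}.

Random instances behave very differently. For identical processors ($s_\alpha=1/q$, $S_j=[q]$), Bauke, Mertens and Engel \cite{bme} calculated the average of $\Omega$, refining an estimate of Gent and Walsh \cite{gw}. They concluded that perfect schedules disappear when $\kappa=B/N$ passes $\log_2q/(q-1)$. The case $q=2$ was solved in \cite{mertens} and proved in \cite{bcp}. Two unequal processors amount to the subset sum problem, whose statistical mechanics is treated in \cite{stn}. For a fixed number $q\ge3$ of identical processors, Bovier and Kurkova \cite{bk} proved a Poisson limit for the smallest imbalances among schedules with equal numbers of tasks per processor. Pittel \cite{pittel} proved that perfect schedules exist with positive probability when $\kappa$ is below a bound of order $q^{-3}$. All these results concern a bounded number of processors, each of which accepts every task.

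A counting argument suggests what happens in general. A \emph{strategy} $p$ sends task $j$ to $\alpha\in S_j$ with a probability $p_j(\alpha)$ that may depend measurably on $S_j$ and $u_j$. It is \emph{balanced} if $\sum_j\ave{u_jp_j(\alpha)}=Ns_\alpha/2$ for all $\alpha$, where $\ave{\cdot}$ denotes expectation. For any vector $d$ we write $d(U)=\sum_{\alpha\in U}d_\alpha$. Let $\pi$ be a partition of the processors into $|\pi|\ge2$ blocks. If we record only the block of each task, the strategy produces about $2^{H_\pi(p)}$ different records, where
\begin{equation}
H_\pi(p)=-\sum_j\sum_{U\in\pi}\ave{p_j(U)\log_2p_j(U)} .
\end{equation}
A record gives every block its correct load with probability about $2^{-(|\pi|-1)B}$. The usual estimate considers only the partition into single processors, whose entropy we call $H(p)$. But a perfect schedule must pass this test for all partitions at once. This leads to
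\begin{equation}\label{eq:Bc}
b(p)=\min_\pi\frac{H_\pi(p)}{|\pi|-1},\qquad
B_c=\sup_pb(p),\qquad
H^*(B)=\sup_{p:\;b(p)\ge B}H(p),
\end{equation}
with both suprema taken over balanced strategies.

There is also an obstacle unrelated to the number of bits. The work arriving in a set $U$ of processors fluctuates on the scale $\sqrt{Ns(U)s(U^c)}$, and the excess must be able to leave $U$. Put $L=\lceil\log_2N\rceil$. We assume that some balanced strategy $r$, which does not look at the sizes, satisfies
\begin{equation}\label{eq:cut}
c(U):=\sum_j\ave{r_j(U)\,r_j(U^c)}\ \ge\ L^{40}\Bigl(1+\sqrt{Ns(U)s(U^c)}\Bigr)
\qquad\text{for all }\emptyset\ne U\subsetneq[q].
\end{equation}
The exponent $40$ is not optimized. We will see that the square root cannot be improved.

\begin{theorem}
Fix $0<\epsilon<1$ and take any sequence of machines satisfying Eq.~\eqref{eq:cut}, with $N\to\infty$. Each of the following holds with probability tending to one (w.h.p.).
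\begin{enumerate}
\item[(i)] If $B\ge(1+\epsilon)B_c$, there is no perfect schedule.
\item[(ii)] If $6\log_2N\le B\le(1-\epsilon)B_c$, perfect schedules exist, and
\begin{equation}\label{eq:entropy}
\log_2\Omega=(1+o(1))\,\bigl[H^*(B)-(q-1)B\bigr].
\end{equation}
\item[(iii)] For the real sizes $u_j$, the optimal makespan exceeds $\sum_ju_j$ by $2^{-(1+o(1))B_c}$.
\end{enumerate}
\end{theorem}

Testing the first moment on all projections is familiar from expectation thresholds \cite{fknp}, random linear codes \cite{mrrsw} and equal sums in random sets \cite{fgk}. A minimum over partitions like that in Eq.~\eqref{eq:Bc} also occurs in secret key agreement \cite{cn}. The main difficulty here is that there may be $N/\mathrm{polylog}\,N$ exact equations on an irregular network, so that even a constant factor lost per processor ruins a second moment estimate. We therefore set aside a small reserve of tasks and show that it can correct every moderate imbalance up to a polynomially small error. The other tasks then have to hit a set with one point in each cell of a fine grid, and for this event both moments can be found by counting lattice points.

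We begin with notation. Throughout, $N$ is large, $M=2^B$ and $\eta=\epsilon^2/20$. The number $c(U,V)=\sum_j\ave{r_j(U)r_j(V)}$ is the weight between $U$ and $V$ in a graph on $[q]$ with edge weights $c(\alpha,\beta)$. Put $c(\pi)=\sum_{U\in\pi}c(U)$. From $\sum_j\ave{r_j(U)}=Ns(U)$ and $-t\log_2t\ge t(1-t)$ we get
\begin{equation}\label{eq:basic}
L^{40}\le c(U)\le Ns(U),\qquad q\le N/L^{40},\qquad H_\pi(r)\ge c(\pi)\ge|\pi|L^{40}.
\end{equation}
In particular $B_c\ge L^{40}$. The functions $H_\pi$ and $b$ are nonnegative and concave in $p$. For $d\in\mathbb R^q$ with sum zero we use the norm
\[
\|d\|=\max_{\emptyset\ne U\subsetneq[q]}|d(U)|/c(U).
\]
The \emph{type} $\xi_j$ of a task consists of $S_j$ and the first $L$ binary digits of $u_j$. We put $\tilde u_j=\ave{u_j\mid\xi_j}$, so that $|u_j-\tilde u_j|\le1/N$. The block of $\pi$ containing $\alpha$ is $\pi(\alpha)$.

Two standard facts are used repeatedly. By Gale's theorem \cite{gale}, a vector $d$ with sum zero is the divergence of a flow within given edge capacities if and only if $|d(U)|$ never exceeds the capacity of the cut around $U$. By Bernstein's inequality, a sum of independent terms in $[-1,1]$, whose second moments add up to at most $v$, deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2v+2t)}$.

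The first step is to extract a good strategy from well balanced schedules. Define the real imbalance $E(x)=\max_\alpha|\sum_ju_j(\mathbf 1\{x_j=\alpha\}-s_\alpha)|$. A perfect schedule has $E(x)\le2N2^{-B}$.

\begin{lemma}\label{lem:converse}
Let $B\ge6\log_2N$ and $\omega\ge0$ be real. Suppose that with probability at least $2/N$ there are at least $2^\omega$ schedules with $E(x)\le2N2^{-B}$. Then some balanced strategy has $b(p)\ge(1-3\eta)B$ and $H(p)\ge(1-3\eta)((q-1)B+\omega)$.
\end{lemma}

\begin{proof}
Intersect the event in question with $\{\sum u_j\ge1\}$ to get an event $\mathcal B$ with $P(\mathcal B)\ge1/N$. Let $Q$ be the law obtained by conditioning on $\mathcal B$ and drawing $x$ uniformly from these schedules. Each of them uses every processor.

Fix $\pi$ with $\nu+1$ blocks, and let $U_0$ be the block of largest total speed. Let $y$ map the tasks onto the blocks, with real loads $\Lambda_U$. If $y=\pi(x)$, then $|\Lambda_U-\Lambda_{U_0}s(U)/s(U_0)|\le4qN2^{-B}$ for all $U\ne U_0$. Given the types $\xi$, the $\Lambda_U$ are independent with densities at most $2^L$. So these $\nu$ conditions have probability at most $2^{-\nu(B-3L)}$, and
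\[
Q(\pi(x)=y\mid\xi)\le2^{-\nu(B-3L)-\omega_\pi}/P(\mathcal B\mid\xi).
\]
Here $\omega_\pi=\omega$ for the partition into single processors, and $\omega_\pi=0$ otherwise. Since $\ave{1/P(\mathcal B\mid\xi)}_Q\le N$, Jensen's inequality shows that the $Q$-entropy of $\pi(x)$ given $\xi$ is at least $\nu(B-4L)+\omega_\pi$.

Let $\bar p_j$ be the $Q$-law of $x_j$ given $\xi_j$, or $r_j$ for types of $Q$-probability zero. Let $h_j(\xi_j)\in[0,L]$ be the entropy of $\bar p_j$ lumped into the blocks of $\pi$. By subadditivity, $\sum_j\ave{h_j}_Q\ge\nu(B-4L)+\omega_\pi$.

To return to the original law, take functions $f_j(\xi_j)\in[-1,1]$ and $0<\lambda\le1$. Jensen's inequality for $e^{\pm\lambda\sum f_j}$, together with $Q\le NP$ and $e^t\le1+t+t^2$ for $|t|\le1$, gives
\begin{equation}\label{eq:change}
\Bigl|\sum_j\ave{f_j}_Q-\sum_j\ave{f_j}\Bigr|\le\lambda\sum_j\ave{f_j^2}+L/\lambda .
\end{equation}
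With $f_j=h_j/L$ and $\lambda=\eta$ we find $(1+\eta)H_\pi(\bar p)\ge\nu B+\omega_\pi-\nu L^3$.

The strategy $\bar p$ is nearly balanced. Let $d_\alpha=\sum_j\ave{u_j\bar p_j(\alpha)}-Ns_\alpha/2$. For $s(U)\le1/2$ take $f_j=\tilde u_j(\bar p_j(U)-s(U))$. Then $\sum\ave{f_j}=d(U)$ and $\sum\ave{f_j^2}\le d(U)+Ns(U)$, while the bound on $E(x)$ gives $|\sum\ave{f_j}_Q|\le2$. Eq.~\eqref{eq:change} with $\lambda=(Ns(U))^{-1/2}$ yields $|d(U)|\le5L\sqrt{Ns(U)}$. Hence $\|d\|\le L^{-38}$ by Eq.~\eqref{eq:cut}.

Now draw $\alpha,\beta$ independently from $r_j$. Choose $\alpha$ with probability $(1+g_{\alpha\beta})/2$ and $\beta$ otherwise, where $g$ is antisymmetric and $|g_{\alpha\beta}|\le1$. This strategy $r'$ has mean loads $Ns_\alpha/2+\frac12\sum_\beta c(\alpha,\beta)g_{\alpha\beta}$. By Gale's theorem it can realize any shift of norm at most $1/2$. We can therefore make $p=(1-2\eta)\bar p+\eta r'+\eta r$ balanced. Concavity and Eq.~\eqref{eq:basic} give $H_\pi(p)\ge(1-3\eta)(\nu B+\omega_\pi)$ for every $\pi$.
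\end{proof}

To construct perfect schedules we need two facts about the weighted graph. The first bounds the number of small cuts. Its proof is the argument of Lomonosov and Polesskii \cite{lp}; see also \cite{karger}.

\begin{lemma}\label{lem:count}
$\sum_\pi\exp(-c(\pi)/L^{38})=o(1/N)$.
\end{lemma}

\begin{proof}
Insert each edge $\alpha\beta$ at an independent exponential time of rate $2c(\alpha,\beta)$, and stop at time $L^{-38}$. The term of $\pi$ is the probability that no inserted edge crosses $\pi$. If there are $n$ components, at most $q^{n-1}$ partitions are not crossed, including the trivial one. While $n\ge2$, components merge at a total rate of at least $nL^{40}$. Hence the final value of $n-1$ is dominated by a binomial variable with parameters $q-1$ and $e^{-L^2}$. The sum is thus at most $(1+qe^{-L^2})^q-1$.
\end{proof}

Together with Bernstein's inequality this gives a \emph{cut estimate}. Attach to each $U$ at most $N$ sums of independent terms in $[-1,1]$, each with total second moment at most $2c(U)$. Then w.h.p.\ every one of these sums is within $L^{-10}c(U)$ of its mean.

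The second fact is a version of R\"acke's hierarchical decomposition \cite{raecke}. The idea of choosing a balanced partition that cannot be improved appears in \cite{rst,lps}.

\begin{lemma}\label{lem:tree}
There is a rooted tree of subsets of $[q]$, called clusters, with root $[q]$ and single processors as leaves. The children of a cluster $C$ partition it into sets of size at most $|C|/2$. For every inner cluster $C$ and every $X\subset C$ with $|X|\le|C|/2$,
\begin{align}
c(X)&\le4L\,c(X,C\setminus X),\label{eq:link}\\
\sum_{D\text{ child of }C:\ |D\cap X|\ge|D|/2}c(D)&\le20L\,c(X,C\setminus X).\label{eq:expand}
\end{align}
If $d$ has sum zero and $|d(D)|\le\delta c(D)$ for all clusters $D$, then $\|d\|\le20L^2\delta$.
\end{lemma}

\begin{proof}
Put $\ell(D)=L+\log_2|D|\in[L,2L]$. As children of $C$ choose a partition into sets of size at most $|C|/2$ that minimizes $\sum_D\ell(D)c(D)$.

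Eq.~\eqref{eq:link} is trivial for the root. Splitting a child $D$ into $X$ and $D\setminus X$, with $|X|\le|D|/2$, changes the cost by at most $2\ell(D)c(X,D\setminus X)-c(X)$. The change is nonnegative, so Eq.~\eqref{eq:link} holds for $D$.

Next replace the children of $C$ by $X$ and the nonempty sets $D\setminus X$. We have $c(D\setminus X)=c(D)-c(D\cap X,D^c)+c(D\cap X,D\setminus X)$. Minimality therefore gives
\[
\sum_Dc(D\cap X,D^c)\le2c(X)+2\sum_Dc(D\cap X,D\setminus X)\le4c(X)\le16L\,c(X,C\setminus X).
\]
If $|D\cap X|\ge|D|/2$, then $c(D\setminus X,D^c)\le4L\,c(D\setminus X,D\cap X)$ by Eq.~\eqref{eq:link}. Adding these bounds proves Eq.~\eqref{eq:expand}.

Given $U$, let $\chi(D)=1$ if $|D\cap U|>|D|/2$ and $\chi(D)=0$ otherwise. Then $d(U)=\sum(\chi(D)-\chi(C))\,d(D)$, summed over all clusters $C$ and their children $D$. Apply Eq.~\eqref{eq:expand} with $X=C\cap U$ if $\chi(C)=0$, and with $X=C\setminus U$ otherwise. It bounds the contribution of $C$ by $20L\delta\,c(C\cap U,C\setminus U)$. Clusters of equal depth are disjoint, and inner clusters have depths $0,\dots,L-1$. The last claim follows.
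\end{proof}

We now define the \emph{reserve}. Each task independently receives at most one label. For each depth $i=0,\dots,L-1$, the label $(i,*)$ has probability $L^{-2}$, and each label $(i,g)$ with $g=0,\dots,7L$ has probability $L^{-6}$. A task is thus labeled with probability at most $2/L$. Labeled tasks form the reserve $R$, and the others are the \emph{main} tasks.

A reserve task draws $\alpha_j$ and $\beta_j$ independently from $r_j$. It will run on $\alpha_j$ or $\beta_j$ according to a sign $\sigma_j=+1$ or $-1$. Let $e_\alpha$ be the unit vectors and $v_j=e_{\alpha_j}-e_{\beta_j}$. The real load of the reserve is
\begin{equation}\label{eq:reserve}
\Lambda^0+\tfrac12\sum_{j\in R}\sigma_ju_jv_j,\qquad\Lambda^0=\tfrac12\sum_{j\in R}u_j(e_{\alpha_j}+e_{\beta_j}).
\end{equation}
We say that $j$ \emph{crosses} $U$ if $v_j(U)\neq0$. Let $C$ be an inner cluster of depth $i$. Its \emph{coarse} tasks are those with label $(i,*)$ and $\alpha_j,\beta_j\in C$. Its \emph{fine} group $G_{C,g}$ consists of the tasks with label $(i,g)$ that join two different children of $C$, and $G_C=\bigcup_gG_{C,g}$. Reserve tasks that are neither coarse nor fine are \emph{idle}.

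The cut estimate shows that w.h.p.\ the following statements hold.
\begin{enumerate}
\item[(R1)] Each $U$ is crossed by at most $c(U)$ reserve tasks, and by at most $20L^{-5}c(U)$ fine tasks of any one depth.
\item[(R2)] Let $X\subset C$ and $|X|\le|C|/2$. The coarse tasks of $C$ that cross $X$ have $\sum u_j\ge L^{-4}c(X)$. If $X$ is a union of children, the tasks of $G_{C,0}$ that cross $X$ have $\sum u_j\ge L^{-8}c(X)$.
\item[(R3)] Put $y_j=1$ for idle tasks and $y_j=2^{1-g}-1$ for $j\in G_{C,g}$, $g\ge1$. The sum $\sum y_ju_jv_j$ over the idle tasks has norm at most $L^{-10}$. So does the sum over the fine tasks with $g\ge1$ of any one depth.
\end{enumerate}
Indeed, the means in (R1) are at most $4c(U)/L$ and $16L^{-5}c(U)$. Those in (R2) are $L^{-2}$ and $L^{-6}$ times $c(X,C\setminus X)\ge c(X)/4L$. Those in (R3) vanish by the symmetry between $\alpha_j$ and $\beta_j$.

The central step is that fine tasks can be balanced with high precision, together with any other fine tasks of the same cluster. We use Fourier inversion, as in \cite{klp,hr}. The unwanted frequencies are controlled by a Peierls argument that compares them with the main term of the same instance.

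\begin{lemma}\label{lem:balance}
W.h.p., for every inner cluster $C$, every $g\ge1$ and every $F$ with $G_{C,g}\subseteq F\subseteq G_C$, there are signs such that $|\sum_{j\in F}\sigma_ju_jv_j(D)|\le N^{-6}$ for all children $D$ of $C$.
\end{lemma}

\begin{proof}
Vectors in this proof are indexed by the children of $C$. If $j$ joins $D$ and $D'$, put $\nabla_j\zeta=|\zeta_D-\zeta_{D'}|$. The \emph{volume} of a nonempty set of children is the sum of their $c(D)$, and lies between $L^{40}$ and $N$. Let $h=L^{-9}$. A \emph{defect} is a vector $\zeta\ne0$ with three properties:
\begin{itemize}
\item its entries are bounded in modulus by $N^8$;
\item the sets $\{\zeta>0\}$ and $\{\zeta<0\}$ each contain at most half of the processors of $C$;
\item the set $\{|\zeta|\ge h\}$ has at least half the volume of the support.
\end{itemize}
We claim that w.h.p., for all $C$ and $g$, every defect with $n$ nonzero entries satisfies
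\begin{equation}\label{eq:psi}
\Psi(\zeta):=\sum_{j\in G_{C,g}}\sin^2(u_j\nabla_j\zeta)-9L^{-8}\sum_{j\in G_C}\min\{1,(\nabla_j\zeta)^2\}\ \ge\ L^{11}n .
\end{equation}

Let $\mathcal E=\sum c(D,D')\min\{1,(\zeta_D-\zeta_{D'})^2\}$, summed over ordered pairs. Let $V$ be the volume of the support, and let $\tilde\zeta$ be $\zeta$ clipped to $[-h,h]$. Integrating Eq.~\eqref{eq:expand} over the level sets $\{\zeta\ge t\}$ and $\{\zeta\le-t\}$, $0<t\le h$, gives $\sum c(D,D')|\tilde\zeta_D-\tilde\zeta_{D'}|\ge hV/20L$. The pairs that contribute have total weight at most $2V$. By Cauchy--Schwarz,
\[
\mathcal E\ge h^2V/(800L^2)\ge L^{19}n .
\]
Since $\ave{\sin^2ut}=\frac12(1-\frac{\sin2t}{2t})\ge\frac14\min\{1,t^2\}$, the first sum in Eq.~\eqref{eq:psi} has mean at least $L^{-6}\mathcal E/4$. The second has mean at most $\mathcal E$. By Chernoff's bounds the first is at least $L^{-6}\mathcal E/8$ and the second at most $2\mathcal E$, except with probability $2\exp(-L^{13}n/32)$. Outside this event $\Psi\ge L^{12}n$. We take a union bound over $C$, $g$, $n$ and the at most $N^{12n}$ defects with entries in $N^{-2}\mathbb Z$. Rounding any defect away from zero gives such a defect and changes $\Psi$ by $O(1/N)$. This proves the claim.

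Now fix $F$, choose the signs uniformly at random, and put $Y_D=\sum_F\sigma_ju_jv_j(D)$. Let $\theta$ have independent centered Gaussian entries of variance $N^{14}$. Then
\begin{equation}\label{eq:fourier}
\ave{e^{-N^{14}|Y|^2/2}}_\sigma=\ave{f(\theta)}_\theta,\qquad f(\theta)=\prod_{j\in F}\cos(u_j\nabla_j\theta).
\end{equation}
We regard $\theta$ modulo constant vectors. Its density $\gamma$ is then a decreasing function of $\sum(\theta_D-\theta_{D'})^2$. Let $\osc\theta=\max\theta-\min\theta$, and let $I$ be the integral of $f\gamma$ over $\osc\theta\le1$, where $f$ is positive. The event that all $|\theta_D|\le1/N$ shows that $I\ge N^{-9q}$. The region $\osc\theta>N^8$ has probability at most $2qe^{-N^2/8}=o(I)$.

Suppose that $1<\osc\theta\le N^8$. Weight each child by its number of processors, and shift $\theta$ so that it vanishes at a median child $D_0$. The sets $\{|\theta|>ih\}$, $i=1,\dots,L+1$, are nonempty. Their volume cannot drop by more than half at every step, so choose $i\le L$ for which the next set retains at least half the volume. Let $\theta'$ be $\theta$ clipped to $[-ih,ih]$. Then $\zeta=\theta-\theta'$ is a defect. Both $\theta'$ and $\zeta$ are nondecreasing functions of $\theta$, so $\nabla_j\theta=\nabla_j\theta'+\nabla_j\zeta$ and $\gamma(\theta)\le\gamma(\theta')$.

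Put $t=u_j\nabla_j\zeta$ and $\tau=\tan(u_j\nabla_j\theta')\in[0,3L^{-8}]$. Then
\[
\frac{\cos^2(u_j\nabla_j\theta)}{\cos^2(u_j\nabla_j\theta')}=(\cos t-\tau\sin t)^2\le1-\sin^2t+3\tau\min\{1,t^2\}.
\]
For $t\le1$ this holds because $0\le\cos t-\tau\sin t\le\cos t$, and for $t>1$ by expanding the square. Multiplying over $F$ gives
\[
|f(\theta)|\,\gamma(\theta)\le e^{-\Psi(\zeta)/2}f(\theta')\,\gamma(\theta').
\]

Fix $D_0$, $i$, and the support and signs of $\zeta$. For support size $n$ there are at most $qL(2q)^n$ choices. Integration over the $n$ clipped coordinates gives a factor at most $N^{8n}$. The integral of $f(\theta')\gamma(\theta')$ over the remaining coordinates is at most $2N^{2n}I$. To see this, move each clipped coordinate of $\theta'$ by up to $N^{-2}$. This keeps the oscillation below $1$ and changes $f\gamma$ by a factor $1+o(1)$. The whole region therefore contributes at most
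\[
2qL\sum_{n\ge1}\bigl(2qN^{10}e^{-L^{11}/2}\bigr)^nI=o(I).
\]
So the average in Eq.~\eqref{eq:fourier} is at least $N^{-9q}/2$. Some choice of signs then has $|Y|^2\le20qN^{-14}\ln N\le N^{-12}$.
\end{proof}

Descending through the hierarchy, we can now steer the reserve to any moderate target. The digit-by-digit rounding below is that of Lov\'asz, Spencer and Vesztergombi \cite{lsv}.

\begin{lemma}\label{lem:reserve}
W.h.p., for every $d$ with sum zero and $\|d\|\le L^{-5}$, there are signs with $|d-\sum_{j\in R}\sigma_ju_jv_j|_\infty\le N^{-5}$.
\end{lemma}

\begin{proof}
Assume (R1)--(R3) and the conclusion of Lemma~\ref{lem:balance}. Whenever a sign is fixed, we subtract $\sigma_ju_jv_j$ from $d$. First give the idle tasks the sign $+1$. We then treat the depths in increasing order. Before depth $i$ we will have $\|d\|\le30L^{-5}$, and $d(C)=0$ for all clusters of depth at most $i$. This is true for $i=0$.

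By (R2) and Gale's theorem, applied inside each inner cluster of depth $i$, we can write $d=\sum y_ju_jv_j$ over the coarse tasks of this depth, with $|y_j|\le1$. Choose independent signs with means $y_j$. By (R1) and the cut estimate, some outcome leaves a residual with $\|d\|\le L^{-10}$. The sums $d(C)$ are unchanged.

Next consider the fine tasks of one such cluster $C$. For $g\ge1$ take $y_j$ as in (R3). Apply Gale's theorem with each child contracted to a point. By (R2) and (R3) there are $y_j\in[-1,1]$ for $j\in G_{C,0}$ such that
\begin{equation}\label{eq:frac}
\sum_{j\in G_C}y_ju_jv_j(D)=d(D)\qquad\text{for all children }D.
\end{equation}
Put $t_j=(1+y_j)/2$, so that $t_j=2^{-g}$ on $G_{C,g}$ for $g\ge1$. Round all $t_j$ down to multiples of $2^{-7L}$. For $g=7L,\dots,1$ in turn, let $F$ be the set of tasks for which $t_j$ is an odd multiple of $2^{-g}$. It contains $G_{C,g}$. Add $2^{-g}\sigma_j$ to these $t_j$, with signs from Lemma~\ref{lem:balance}. All $t_j$ are then multiples of $2^{1-g}$ in $[0,1]$. At the end all $y_j=2t_j-1$ are signs, and Eq.~\eqref{eq:frac} holds up to $4N^{-6}$.

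Fix these signs. Remove the remaining error $d(D)$ from one coordinate in each child $D$. By (R1) the new residual has norm at most $30L^{-5}$, and it vanishes on all clusters of depth $i+1$. After the last depth $d=0$. The errors removed from any one coordinate add up to at most $4LN^{-6}\le N^{-5}$.
\end{proof}

The remaining bits are settled by the main tasks.

\begin{lemma}\label{lem:moment}
Let $p=(1-\eta)p^0+\eta r$ with $p^0$ balanced, and let $6\log_2N\le B\le(1-5\eta)b(p)$. Then w.h.p.\ $\Omega\ge2^{(1-2\eta)H(p)-(q-1)B}$.
\end{lemma}

\begin{proof}
Replace $p_j$ by its average given $\xi_j$. This does not decrease any $H_\pi$, and it changes the mean load of any set by at most $1$. We write $H_\pi$ for the entropies of this strategy. By Eq.~\eqref{eq:basic}, $H_\pi\ge\eta c(\pi)$ and $b(p)\ge\eta L^{40}$.

For an assignment $x$ of the main tasks let $p(x)=\prod p_j(x_j)$, and let $z(x)\in\mathbb Z^q$ be its vector of integer loads. Put $\Delta(z)=(z-s\sum_\alpha z_\alpha)/M$. Given the labels and types, call $x$ \emph{typical} if
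\begin{enumerate}
\item[(T1)] every processor receives a main task;
\item[(T2)] $\|\Delta(z(x))\|\le L^{-9}$ for all sizes compatible with the types;
\item[(T3)] $\prod_{j\text{ main}}p_j(\pi(x_j))\le2^{-(1-2\eta)H_\pi}$ for every $\pi$.
\end{enumerate}

If labels, types and $x$ are all drawn at random, $x$ is w.h.p.\ typical. (T1) holds because each processor expects at least $L^{39}$ main tasks.

For (T2), let $D$ be a cluster other than the root. The sum $\sum_{j\text{ main}}\tilde u_j(\mathbf 1\{x_j\in D\}-s(D))$ has mean at most $1$ in modulus. Using $\tilde u_j^2\le\tilde u_j$, its terms have total second moment at most $Ns(D)s(D^c)+2$. By Bernstein's inequality and Eq.~\eqref{eq:cut}, w.h.p.\ its modulus is at most $L^{-20}c(D)$ for all of the fewer than $2q$ clusters. Replacing $\tilde u_j$ by $a_j/M$ changes the sum by at most $1$. So Lemma~\ref{lem:tree} gives (T2). The same argument shows that $\Delta_R=\Lambda^0-s\sum_Ru_j$ has w.h.p.\ norm at most $L^{-9}$.

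For (T3), let $J_j=-\log_2p_j(\pi(x_j))$ for main tasks and $J_j=0$ otherwise. Then $\sum\ave{J_j}\ge(1-\eta)H_\pi$. Separating the values above $3L$ gives $\sum\ave{J_j^2}\le3LH_\pi+9NqL^22^{-3L}\le4LH_\pi$. Since $J_j\ge0$, we have $\ave{e^{-tJ_j}}\le\exp(-t\ave{J_j}+t^2\ave{J_j^2}/2)$ for $t\ge0$. Hence (T3) fails for $\pi$ with probability at most $\exp(-\eta^2H_\pi/8L)$. These probabilities add up to $o(1)$ by Lemma~\ref{lem:count}.

From now on condition on the labels, on all data of the reserve, and on the types of the main tasks. We may assume that the conclusion of Lemma~\ref{lem:reserve} holds, that $\|\Delta_R\|\le L^{-9}$, and that typical assignments have total weight $1-o(1)$. The main sizes are still independent, each uniform on an interval of $M'=2^{B-L}$ integers.

Let $w=\lfloor M/N^4\rfloor\ge N^2$, so that $q^2w=o(M')$. A \emph{cell} is a subset of $\mathbb Z^q$ obtained by fixing $\sum_\alpha z_\alpha$ and $\lfloor z_\alpha/w\rfloor$ for $\alpha<q$. It has $W=w^{q-1}$ points and $\ell_1$-diameter less than $2qw$. Call $z$ \emph{completable} if some assignment of the reserve, added to $z$, gives perfect loads.

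Every cell containing a point with $\|\Delta(z)\|\le L^{-9}$ contains a completable point. To see this, let $z^*$ be its center and $A=\sum z^*_\alpha+\sum_Ra_j$. Choose an integer vector $t$ with sum $A$ and $|t-sA|_\infty<1$. Apply Lemma~\ref{lem:reserve} to
\[
d=2\bigl[(t-sA)/M-\Delta(z^*)-\Delta_R\bigr].
\]
By Eq.~\eqref{eq:reserve}, the resulting real load is within $N^{-5}$ of $(t-z^*)/M+s\sum_R(u_j-a_j/M)$ in each coordinate. So the integer load $z^R$ of the reserve obeys $|t-z^R-z^*|_\infty\le MN^{-5}+2N<w/2$. The completable point $t-z^R$ therefore lies in the cell.

Select one completable point from every cell that has one, and call the resulting set $\mathcal Y$. It does not depend on the main sizes. We estimate two moments of
\[
Z=\sum_{x\text{ typical}}p(x)\,\mathbf 1\{z(x)\in\mathcal Y\}.
\]

For typical $x$, condition on all sizes except one per processor. Then $z(x)$ is uniform on a cube of side $M'$. The cells inside this cube cover at least $(M'-4qw)^q$ points, and by (T2) each of them meets $\mathcal Y$. Hence $\ave Z\ge(1-o(1))/W$.

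For typical $x,x'$, form the bipartite multigraph on two copies of $[q]$ in which task $j$ joins $x_j$ to $x'_j$. Say it has $\nu+1$ components. Take a spanning forest, and extend it to a bipartite spanning tree by $\nu$ fictitious tasks of size zero. Condition on all sizes outside the tree. The map from the $2q-1$ tree sizes to the pair of loads $(z,z')$ is an affine bijection of $\mathbb Z^{2q-1}$ onto the integer pairs with equal sums. Up to a constant, each tree size is a signed sum of the loads on one side of its edge.

The possible tree sizes fill a box of $M'^{\,2q-1-\nu}$ points. If one of them is mapped into $\mathcal Y\times\mathcal Y$, the product of the two corresponding cells has $W^2$ preimages, all within $4qw$ of the box in each coordinate. Different such points give disjoint sets of preimages. Therefore
\begin{equation}\label{eq:pair}
P\bigl(z(x),z(x')\in\mathcal Y\bigr)\le\Bigl(1+\frac{8qw}{M'}\Bigr)^{2q}\frac{(8qw+1)^\nu}{W^2}\le(1+o(1))\frac{M^\nu}{W^2}.
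\end{equation}

If $\nu\ge1$, the components define partitions $\pi,\pi'$ of the two copies of $[q]$. By (T1) both have $\nu+1$ blocks, which are matched in one of at most $q^\nu$ ways. At the cost of a factor $2$ assume $H_{\pi'}\ge H_\pi$. Given $x$, the partitions and the matching, all blocks $\pi'(x_j')$ are determined. By (T3) the compatible typical $x'$ have total weight at most $2^{-(1-2\eta)H_{\pi'}}$. Also $B+L\le(1-4\eta)b(p)$, so $(qM)^\nu\le2^{(1-4\eta)H_{\pi'}}$. By Lemma~\ref{lem:count},
\[
\sum_{x,x'\text{ typical}:\ \nu\ge1}p(x)p(x')M^\nu\le2\Bigl(\sum_\pi2^{-\eta H_\pi}\Bigr)^2=o(1).
\]
With Eq.~\eqref{eq:pair} this gives $\ave{Z^2}\le(1+o(1))/W^2$. By Chebyshev's inequality, w.h.p.\ $Z\ge1/(2W)\ge M^{-(q-1)}$. Each $x$ that contributes to $Z$ extends to a perfect schedule, and has weight at most $2^{-(1-2\eta)H(p)}$ by (T3).
\end{proof}

\begin{proof}[Proof of the Theorem]
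Since $(1-3\eta)(1+\epsilon)>1$, Lemma~\ref{lem:converse} with $\omega=0$ proves (i).

For (ii) write $H^*=H^*(B)$, and note that $H^*\ge(q-1)B_c$. Choose balanced strategies with $b(p^1)\ge B$, $H(p^1)\ge(1-\eta)H^*$ and $b(p^2)\ge(1+\epsilon)B$. The mixture $p=(1-\epsilon/2-\eta)p^1+(\epsilon/2)p^2+\eta r$ has $b(p)\ge(1+9\eta)B$ and $(1-2\eta)H(p)\ge(1-\epsilon)H^*$. By Lemma~\ref{lem:moment}, w.h.p.\ $\Omega>0$ and $\log_2\Omega\ge(1-\epsilon)H^*-(q-1)B$.

Suppose that $\log_2\Omega\ge(1+\epsilon)H^*-(q-1)B$ with probability at least $2/N$, and let $p$ be the strategy given by Lemma~\ref{lem:converse}. Then $p'=(1-\epsilon/4)p+(\epsilon/4)p^2$ has $b(p')\ge B$ and $H(p')\ge(1-\epsilon/4)(1-3\eta)(1+\epsilon)H^*>H^*$, a contradiction. Both bounds on $\log_2\Omega$ remain valid with any smaller constant in place of $\epsilon$. Since $H^*-(q-1)B\ge\epsilon H^*$, Eq.~\eqref{eq:entropy} follows.

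For (iii), the excess makespan of $x$ lies between $E(x)/q$ and $NE(x)$. Apply (ii) with $B=\lfloor(1-\epsilon)B_c\rfloor$, and Lemma~\ref{lem:converse} with $B=(1+\epsilon)B_c$. Powers of $N$ are negligible because $B_c\ge L^{40}$, and $\epsilon$ is arbitrary.
\end{proof}

We now evaluate the threshold for some machines. Let the speeds be equal and let each $S_j$ be a uniformly random set of $m$ processors, with $2\le m\le q\le N/L^{81}$. The uniform strategy $r$ has $c(U)\ge Ns(U)s(U^c)/2$, which implies Eq.~\eqref{eq:cut}. Its entropies are $H_\pi(r)=\sum_{U\in\pi}\varphi(|U|)$, where $\varphi(q)=0$ and $q\varphi(1)=N\log_2m$. The function $\varphi$ is concave, because a concave function of $|S_j\cap U|$ is submodular in $U$. Hence $\varphi(n)\ge\varphi(1)(q-n)/(q-1)$ for $n\ge1$, and the minimum in $b(r)$ is attained by single processors. No strategy has $H(p)>N\log_2m$, so
\begin{equation}
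\kappa_c=\frac{B_c}N=\frac{\log_2m}{q-1},\qquad H^*=N\log_2m .
\end{equation}
For $m=q$ these are the threshold and the linear entropy of \cite{bme} to leading order, now for typical instances.

Next let the $S_j$ be the edges of a regular multigraph without loops, again with equal speeds. Write $e(U)$ and $e(\pi)$ for the numbers of edges crossing a cut or a partition. The fair coin is balanced, has $c(U)=e(U)/4$, and maximizes all $H_\pi$ at once. Thus
\begin{equation}
B_c=\min_\pi\frac{e(\pi)}{|\pi|-1},\qquad H^*=N .
\end{equation}
By the theorem of Tutte and Nash-Williams \cite{tutte,nw}, $\lfloor B_c\rfloor$ is the maximal number of edge-disjoint spanning trees. A network obeying Eq.~\eqref{eq:cut} can therefore balance one bit per spanning tree, to leading order. The two-dimensional torus with $\mu\ge L^{81}$ tasks per link is an example, since $e(U)\ge2\mu\sqrt{|U|}$ for $|U|\le q/2$.

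Networks also show why the square root in Eq.~\eqref{eq:cut} is needed, by an argument of the Imry--Ma type \cite{im}. Suppose that $s(U)\le1/2$, $Ns(U)\to\infty$ and $e(U)=o(\sqrt{Ns(U)})$. For $B\ge6\log_2N$, perfect balance confines $\sum u_j$ over the $Ns(U)-e(U)/2$ tasks inside $U$ to an interval of length $O(e(U)+1)$, determined by the other tasks. By the central limit theorem this has probability $o(1)$, however many spanning trees there are.

The usual estimate can fail on very small machines. Take a ring of four processors with $3N/8$, $N/8$, $3N/8$ and $N/8$ tasks on its links. The count $2^{N-3B}$ suggests a transition at $\kappa=1/3$, but the two light links give $\kappa_c=1/4$. At this point the entropy per task jumps: there are about $2^{N/4}$ perfect schedules just below it, and none just above.

A slow processor is a bottleneck too. If all $S_j=[q]$ and $Ns_\alpha\ge L^{81}$, then $r=s$ satisfies Eq.~\eqref{eq:cut}. For any $t>0$, the entropy in nats of a coin with bias $\rho$ is at most $tu\rho+e^{-tu}$. Apply this to the partition that isolates processor $\alpha$, average over $u$ and optimize $t$. The result is $\kappa_c\le\sqrt{2s_\alpha}/\ln2$. With two equally fast processors and a slow third one, $\kappa_c$ thus tends to zero with the speed of the third. The usual estimate $\sup_pH(p)/2N$ stays above $1/2$.

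In summary, on every machine obeying Eq.~\eqref{eq:cut} the resolution at which perfect schedules disappear is set by the partition of the processors with the least entropy per constraint. The result is of leading order and does not give the width of the transition window. It also does not provide an efficient way of finding the schedules. How the resolution attainable in polynomial time depends on the architecture is a question we leave open.

\begin{thebibliography}{99}
\bibitem{lst} J.~K. Lenstra, D.~B. Shmoys, and \'E. Tardos, Math. Program. \textbf{46}, 259 (1990).
\bibitem{bme} H. Bauke, S. Mertens, and A. Engel, Phys. Rev. Lett. \textbf{90}, 158701 (2003), arXiv:cond-mat/0208081.
\bibitem{gw} I.~P. Gent and T. Walsh, in \emph{Proc. of ECAI-96} (1996), p.~170.
\bibitem{mertens} S. Mertens, Phys. Rev. Lett. \textbf{81}, 4281 (1998).
\bibitem{bcp} C. Borgs, J. Chayes, and B. Pittel, Rand. Struct. Alg. \textbf{19}, 247 (2001).
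\bibitem{stn} T. Sasamoto, T. Toyoizumi, and H. Nishimori, J. Phys. A \textbf{34}, 9555 (2001).
\bibitem{bk} A. Bovier and I. Kurkova, Rand. Struct. Alg. \textbf{30}, 505 (2007), arXiv:cond-mat/0409532.
\bibitem{pittel} B. Pittel, \emph{Perfect partitions of a random set of integers}, arXiv:2210.00656.
\bibitem{fknp} K. Frankston, J. Kahn, B. Narayanan, and J. Park, Ann. of Math. \textbf{194}, 475 (2021).
\bibitem{mrrsw} J. Mosheiff, N. Resch, N. Ron-Zewi, S. Silas, and M. Wootters, \emph{LDPC codes achieve list decoding capacity}, in \emph{Proc. of FOCS} (2020).
\bibitem{fgk} K. Ford, B. Green, and D. Koukoulopoulos, Invent. Math. \textbf{232}, 1027 (2023).
\bibitem{cn} I. Csisz\'ar and P. Narayan, IEEE Trans. Inf. Theory \textbf{50}, 3047 (2004).
\bibitem{gale} D. Gale, Pacific J. Math. \textbf{7}, 1073 (1957).
\bibitem{lp} M.~V. Lomonosov and V.~P. Polesskii, Probl. Inf. Transm. \textbf{8}, 118 (1972).
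\bibitem{karger} D.~R. Karger, Math. Oper. Res. \textbf{24}, 383 (1999).
\bibitem{raecke} H. R\"acke, \emph{Minimizing congestion in general networks}, in \emph{Proc. of FOCS} (2002).
\bibitem{rst} H. R\"acke, C. Shah, and H. T\"aubig, \emph{Computing cut-based hierarchical decompositions in almost linear time}, in \emph{Proc. of SODA} (2014).
\bibitem{lps} Y. Long, S. Pettie, and T. Saranurak, \emph{Connectivity labeling schemes for edge and vertex faults via expander hierarchies}, in \emph{Proc. of SODA} (2025).
\bibitem{klp} G. Kuperberg, S. Lovett, and R. Peled, Geom. Funct. Anal. \textbf{27}, 919 (2017).
\bibitem{hr} R. Hoberg and T. Rothvoss, \emph{A Fourier-analytic approach for the discrepancy of random set systems}, in \emph{Proc. of SODA} (2019).
\bibitem{lsv} L. Lov\'asz, J. Spencer, and K. Vesztergombi, Europ. J. Combin. \textbf{7}, 151 (1986).
\bibitem{tutte} W.~T. Tutte, J. London Math. Soc. \textbf{36}, 221 (1961).
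\bibitem{nw} C.~St.~J.~A. Nash-Williams, J. London Math. Soc. \textbf{36}, 445 (1961).
\bibitem{im} Y. Imry and S.-k. Ma, Phys. Rev. Lett. \textbf{35}, 1399 (1975).
\end{thebibliography}

\end{document}
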